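# Sharp Convergence Rates for Differential Vectors with Graph Filters of Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection by graph filtering relies on the *differential vector*, the leading eigenvector of one class's graph operator after filtering by the other class. For $d$ features, the known guarantee bounds its squared error by $(\log d/d)^{2/(\bar n+6)}$ at best, where $\bar n$ is the larger of the two manifold dimensions. We prove the rate $d^{-4/(n+4)}$ for the same estimator, where $n$ is the dimension of the filtered class alone. We also determine the leading constants of the error, which show that this rate cannot be improved in general. Our upper bounds allow repeated eigenvalues, filters of growing rank, and a reference class with no manifold structure. For the algorithm without low-pass truncation, they give convergence whenever the expected number of neighbors grows faster than $\log d$. Finally, we show that the critical filter rank is $d\sigma$, where $\sigma$ is the squared kernel width.

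## 1 INTRODUCTION

When a dataset has many features and few samples, the features of each class can be treated as a point cloud, and classes can be compared through the geometry of these clouds (Cohen et al., 2023). The ELVES method (ELVES, n.d.) builds a high-pass graph filter from one class and applies it to the graph operator of the other. It then scores features with the leading eigenvector of the result. The filtering step comes from the multimodal method DELVE (Yoffe et al., 2024).

The relevant theory has three strands.

(i) *Pointwise estimates for one graph.* Calder & García Trillos (2022) and Cheng & Wu (2022) derive eigenvector rates from pointwise consistency. Bae & Polonik (2026) obtain first-order spectral expansions for the symmetric Gaussian Laplacian in a similar bandwidth range.

(ii) *Negative Sobolev estimates for one graph.* García Trillos et al. (2025) reach the error $d^{-2/(n+4)}$ up to logarithms, and Divol (2026) removes the logarithms. Both use compactly supported kernels.

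(iii) *Filtered operators.* Theorem 1 of ELVES, like Theorem 3 of Yoffe et al. (2024), states that the differential vector has squared error

$$O(m\sigma)+O\Big(m\sqrt{\log d/(d\sigma^{\bar n/2+1})}\Big)\qquad\text{if } d\sigma^{\bar n/2+2}\ge C\log d. \tag{1}$$

There the filter removes a fixed number $m$ of eigenvectors, the low eigenvalues are simple, and a low-pass truncation is added to the algorithm. To our knowledge, (1) is the best existing bound for differential vectors.

Inserting better single-graph rates into the proof of (1) does not give the correct rate. The leading eigenvalues of the graph operator are only of order $\sigma$ apart, so a Davis–Kahan bound divides an error of order at least $\sigma$ by a gap of order $\sigma$. (Eq. 93 of ELVES uses the gap of the limiting differential operator at this step. We do not rely on that proof.)

We instead write the filter as a nonnegative potential added to the Laplacian. The filter is independent of the class-specific variable, and we show that this makes the potential weak on class-specific functions, however inaccurate the reference graph is.

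We make three contributions.

1. We prove upper bounds that depend on the reference class only through the rank and leakage of its filter (Theorem 1). Under the hypotheses of (1), the squared error is $O(\sigma^2)$. At the best bandwidth it is $O_P(d^{-4/(n+4)})$.
2. We find the leading bias and variance terms and deduce a matching lower bound (Theorem 2).
3. We show that the sufficient rank condition $m=o(d\sigma)$ cannot be weakened (Theorem 3).

## 2 PROBLEM SETTING AND PRELIMINARY

Each feature $i=1,\dots,d$ is observed in two classes. The reference class $X^{(1)}$ supplies the filter. In the second class, feature $i$ is a point $x_i=(b_i,\theta_i)$, where $b_i$ is class-specific and $\theta_i$ is shared. We assume the following throughout.

**(A1)** $\mathcal M_b$ and $\mathcal M_s$ are closed, connected, smooth Riemannian manifolds of positive dimension. Their product $\mathcal M_2=\mathcal M_b\times\mathcal M_s$ has dimension $n$ and is smoothly and isometrically embedded in a Euclidean space. The $x_i$ are independent and uniform on $\mathcal M_2$.

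**(A2)** $(b_1,\dots,b_d)$ is independent of the $\sigma$-field $\mathcal F$ generated by $\theta_1,\dots,\theta_d$ and $X^{(1)}$.

**(A3)** The bandwidth $\sigma=\sigma_d$ satisfies $\sigma\to0$ and $d\sigma^{n/2}/\log d\to\infty$.

We put $\rho=(d\sigma^{n/2})^{-1/2}$. Integrals are taken against uniform probability measures. On $\mathbb R^d$ we use $\langle u,v\rangle=d^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. Inside these expressions, a function stands for its vector of sample values.

### 2.1 GRAPH LAPLACIAN AND KERNEL EXPANSION

As in the theorem of Cheng & Wu (2022) behind (1), $\sigma$ is a squared length. Define

$$k(x,y)=\frac{\operatorname{vol}(\mathcal M_2)}{(4\pi\sigma)^{n/2}}e^{-|x-y|^2/4\sigma},\qquad D_i=\frac1d\sum_jk_{ij},\qquad Q_{ij}=\frac{k_{ij}}{d\sqrt{D_iD_j}},\qquad L=I-Q,$$

where $k_{ij}=k(x_i,x_j)$. The prefactor of $k$ cancels in $Q$, and $0\preceq Q\preceq I$.

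Laplace's method in normal coordinates gives the standard uniform expansion

$$\int k(\cdot,y)u(y)\,dy=u+\sigma(\Delta+\omega)u+\sigma^2\mathcal Ku+O(\sigma^3\|u\|_{C^6}). \tag{2}$$

Here $\Delta\le0$ is the Laplace–Beltrami operator, $\omega$ is a smooth function, and $\mathcal K$ is a differential operator with smooth coefficients (see Coifman & Lafon, 2006, for the first-order term). We set

$$\mathcal Ru=u\,\mathcal K1-\mathcal Ku+\tfrac12\omega\Delta u+\tfrac12\Delta(\omega u). \tag{3}$$

### 2.2 SHARED AND SPECIFIC MODES

The products $g=f_l^{(b)}f_j^{(s)}$ of orthonormal eigenfunctions of the two factors form an eigenbasis of $-\Delta$. We call them *modes* and write $\mu_g$ for the eigenvalue. A mode is *shared* if $l=0$ and *specific* otherwise. Specific modes satisfy $\int g(b,\theta)\,db=0$ for every $\theta$.

Let $\mu_*=\mu_1^{(b)}$ be the first positive eigenvalue of $\mathcal M_b$. The target is its eigenspace $\mathcal E_*$, which is spanned by the specific modes with $\mu_g=\mu_*$. Let $r_*=\dim\mathcal E_*$.

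## 3 METHOD

### 3.1 FILTERS AND DIFFERENTIAL VECTORS

A *filter* is any $\mathcal F$-measurable symmetric matrix with $0\preceq H\preceq I$. Fix $T\in(\mu_*,\infty]$, not an eigenvalue of $-\Delta$, and put

$$\Pi_T=\mathbf 1\{L\le T\sigma\},\qquad \tilde Q=HQ\Pi_TH.$$

The case $T=\infty$, where $\Pi_T=I$, is Algorithm 1 of ELVES. Finite $T$ gives the truncated operator of its Theorem 1, with threshold $\tau=T\sigma$.

A *differential vector* $\delta$ is a unit eigenvector of $\tilde Q$ for one of its $r_*$ largest eigenvalues. Its error is

$$\operatorname{err}(\delta)=\min_{f\in\mathcal E_*}\|\delta-f\|.$$

If $\mu_*$ is simple, this equals $\min_\alpha\|\delta-\alpha f_1^{(b)}\|$, whose square is the quantity bounded in (1). The minimizing $|\alpha|$ tends to $1$ when the error tends to $0$.

### 3.2 RANK AND LEAKAGE

Put $G=I-H^2$. The *effective rank* is $m=\operatorname{tr}G$. For a projection, it is the number of removed directions.

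The *leakage* is $\eta=\max_g\|Hg\|$. The maximum runs over shared modes with $\mu_g<T$ if $T<\infty$, and over shared modes with $\mu_g\le\mu_*$ if $T=\infty$.

A sequence of filters is *matched to $T$* if, for each shared mode $g$, we have $\|Hg\|\to0$ in probability when $\mu_g<T$ and $\|Hg-g\|\to0$ in probability when $\mu_g>T$.

## 4 THEORETICAL FOUNDATION

We state the upper bound first and then show that it is sharp. All proofs are in Appendix B.

**Theorem 1.** *There are $C,\eta_0>0$, depending only on the embedded product $\mathcal M_2$ and on $T$, with the following property. Let $d$ be large, $2\le t\le10\log d$, and let $H$ be a filter. With probability at least $1-Ce^{-t}$, if $\eta\le\eta_0$ then every differential vector satisfies*

$$\operatorname{err}(\delta)^2\le C\Big(\sigma^2+\frac{t}{d\sigma^{n/2}}+\frac{m}{d\sigma}\Big)\qquad(T=\infty), \tag{4}$$

$$\operatorname{err}(\delta)^2\le C\Big(\sigma+\frac{t}{d\sigma^{n/2+1}}+\frac{m}{d\sigma}\Big)^2\qquad(T<\infty). \tag{5}$$

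For bounded $m$ and $\sigma\asymp d^{-2/(n+4)}$, both bounds give $O_P(d^{-4/(n+4)})$.

To describe the error exactly, let $\mathcal G_T$ consist of the specific modes outside $\mathcal E_*$ and the shared modes with $\mu_g>T$. For $f\in\mathcal E_*$ define

$$\mathcal Bf=-\sum_{g\in\mathcal G_T}\frac{\int g\,\mathcal Rf}{\mu_g-\mu_*}\,g,\qquad V=\frac{\operatorname{vol}(\mathcal M_2)}{4(8\pi)^{n/2}}.$$

**Theorem 2.** *Let the filters be matched to $T$, and put $\varepsilon=\sigma+\rho$. Assume $m=O_P(d\sigma\varepsilon^2)$ if $T=\infty$, and $m=o_P(d\varepsilon^2)$ if $T<\infty$.*

*(a) If $T=\infty$ or $\rho=O(\sigma)$, there is a random $f\in\mathcal E_*$ with $\int f^2=1$ such that*

$$\operatorname{err}(\delta)^2=\sigma^2\int(\mathcal Bf)^2+\frac{V}{d\sigma^{n/2}}+o_P(\varepsilon^2). \tag{6}$$

*(b) In all cases, $\operatorname{err}(\delta)^2\ge V\rho^2-o_P(\varepsilon^2)$.*

*Consequently, if $\mathcal B$ is injective on $\mathcal E_*$, then for every bandwidth sequence satisfying (A3), $\operatorname{err}(\delta)^2\ge c\,d^{-4/(n+4)}$ with probability tending to one.*

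When $\mu_*$ is simple, $f=\pm f_1^{(b)}$ and both constants in (6) are deterministic. Section 5.2 gives examples with injective $\mathcal B$ in every dimension $n\ge2$.

**Theorem 3.** *Suppose $d\sigma^{n/2+2}\ge\log d$ and $\mu_*+\mu_1^{(s)}<T\le\infty$. There are $c,\kappa_0>0$ with the following property. For any integers $M=M_d\le\kappa_0d\sigma$ with $M/(d\sigma^2)\to\infty$, there are projection filters with $\eta=0$ such that, with probability tending to one,*

$$m\le M\qquad\text{and}\qquad\operatorname{err}(\delta)\ge c\,\frac{M}{d\sigma}.$$

Thus the rank term in (5) is sharp. In this bandwidth range, every filter with small leakage and $m=o(d\sigma)$ gives a consistent differential vector. A filter of rank at most $\kappa d\sigma$ can fail for any fixed $\kappa>0$, even with zero leakage.

## 5 EXAMPLES

### 5.1 THE SPECTRAL FILTERS OF ELVES

Suppose $x_i^{(1)}=(a_i,\theta_i)$ lies on an embedded product $\mathcal M_1=\mathcal M_a\times\mathcal M_s$ as in (A1), of dimension $n'$. Let the $a_i$ be independent, uniform, and independent of the other latent variables. Let $L^{(1)}$ be the Laplacian of this class, with a bandwidth $\sigma_1$ that satisfies (A3) in dimension $n'$.

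**Proposition 4.** *The bounds below hold for large $d$ with probability at least $1-Cd^{-10}$, where $C$ may also depend on $\mathcal M_1$ and $\tau$.*

*(a) For finite $T$, the filter $H=\mathbf 1\{L^{(1)}>T\sigma_1\}$ has $m\le C$ and $\eta\le\eta_0$. It is matched to $T$.*

*(b) The filters $H=L^{(1)}$ and $H=\mathbf 1\{L^{(1)}>\tau\}$, with fixed $\tau\in(0,1)$, have $m\le C\sigma_1^{-n'/2}$ and $\eta\le\eta_0$. They are matched to $\infty$.*

Part (a) with $\sigma_1=\sigma$ is the estimator in (1), where $\bar n=\max(n,n')$. Under the hypotheses of (1), taking $t=10\log d$ in (5) gives

$$\operatorname{err}(\delta)^2\le C\sigma^2\quad\text{with probability at least }1-Cd^{-10}.$$

With $\sigma\asymp d^{-2/(n+4)}$ and any admissible $\sigma_1$, the squared error is $O_P(d^{-4/(n+4)})$ for every $n'$. The common bandwidth $\sigma_1=\sigma$ is admissible when $n'<n+4$. For example, when $n=n'=4$, the squared error improves from $(\log d/d)^{1/5}$ to $d^{-1/2}$.

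Part (b) covers filters of diverging rank. If $n\ge3$ and $\sigma_1\to0$ so slowly that $\sigma_1^{-n'/2}\le\sigma^{1-n/2}$, the untruncated algorithm satisfies (6) with these filters.

### 5.2 A NONZERO BIAS

Let the embedding of $\mathcal M_2$ be a product of embeddings of its factors. Then $k$ factorizes, so

$$\omega=\omega_b+\omega_s,\qquad\mathcal K=\mathcal K_b+\mathcal K_s+(\Delta_b+\omega_b)(\Delta_s+\omega_s).$$

For $f\in\mathcal E_*$, substitution into (3) shows that $\mathcal Rf-\frac12f\Delta_s\omega_s$ depends on $b$ only. Hence $\mathcal Bf-\frac12f(\omega_s-\int\omega_s)$ depends on $b$ only, and

$$\int(\mathcal Bf)^2\ge\tfrac14\operatorname{Var}(\omega_s)\int f^2.$$

On a plane curve of curvature $\varkappa$, a chord with arclength $s$ has squared length $s^2-\varkappa^2s^4/12+O(s^5)$, which gives $\omega_s=\varkappa^2/4$. So $\mathcal B$ is injective for every $\mathcal M_b$ when $\mathcal M_s$ is a noncircular ellipse.

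## 6 CONCLUSION

At its best bandwidth, the differential vector has squared error of order $d^{-4/(n+4)}$, and this order is attained. The dimension of the reference class does not enter the rate. That class only has to supply a filter that suppresses finitely many shared modes and has sufficiently small effective rank.

## A LIMITATIONS

The lower bounds concern this estimator and are not minimax bounds. In particular, the term $V\rho^2$ comes from the degree factor in the symmetric normalization.

For finite $T$, bound (5) covers the optimal bandwidth, but we do not claim that it is sharp when $\rho\gg\sigma$. For $T=\infty$ we identify the critical rank, but not the exact dependence on $m$ below it. Theorem 3 is a worst-case statement over filters. We do not analyze the iterative extraction of further latent variables.

## B ADDITIONAL THEORETICAL FOUNDATION

Put $\ell=\sqrt\sigma$, $\mathsf L=L/\sigma$, $\varepsilon=\sigma+\rho\sqrt t$ and $\|w\|_\pm=\|(I+\mathsf L)^{\pm1/2}w\|$. "With high probability" means with probability at least $1-Ce^{-t}$, for large $d$ and $2\le t\le10\log d$. By (A3), $\varepsilon\to0$. In $O_P$ and $o_P$ statements, $t$ is fixed. Estimates for modes extend by linearity to all elements, including random ones, of a fixed finite span of modes.

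Let $\mathcal E_{<S}$ be the span of the modes with $\mu_g<S$, and let $D=\operatorname{diag}(D_i)$. Define

$$p=1+\sigma\omega,\qquad Z_i=\frac{D_i}{p(x_i)},\qquad(Jg)_i=\sqrt{Z_i}\,g(x_i),\qquad\mathcal Au(x)=\frac1\sigma\int k(x,y)(u(x)-u(y))\,dy.$$

By (2), for each mode $g$,

$$\int k(\cdot,y)\,dy=p+O(\sigma^2),\qquad p^{-1/2}\mathcal A(p^{-1/2}g)=\mu_gg+\sigma\mathcal Rg+O(\sigma^2). \tag{7}$$

We also use the identity

$$\langle\mathsf LD^{1/2}u,D^{1/2}v\rangle=\frac1{2d^2\sigma}\sum_{i,j}k_{ij}(u_i-u_j)(v_i-v_j). \tag{8}$$

**Kernel sums.** Write $\bar k(x,y)=C\ell^{-n}e^{-c\operatorname{dist}(x,y)^2/\ell^2}$, with constants that may change between lines. Since $|x-y|\ge c\operatorname{dist}(x,y)$, we have $(1+\operatorname{dist}/\ell)^4k\le\bar k$.

Suppose that at most $d$ variables $\zeta_j$ are i.i.d., with $|\zeta_j|\le\bar k(x,y_j)$ and $y_j$ uniform. Bernstein's inequality gives, for $2\le q\le20\log d$,

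$$\Big\|\frac1d\sum_j(\zeta_j-\mathbb E\zeta_j)\Big\|_{L^q}\le C(\rho\sqrt q+\rho^2q)\le C\rho\sqrt q. \tag{9}$$

In particular, $\|Z_i-1\|_{L^q}\le C(\sigma^2+\rho\sqrt q)$. If all entries of a random vector $v$ have $L^t$ norm at most $s$, then Minkowski's and Markov's inequalities give $\|v\|\le es$ with probability at least $1-e^{-t}$.

**Cells.** Take a maximal $\ell$-separated set $\{o_\alpha\}$ in $\mathcal M_2$ and its Voronoi cells $C_\alpha$. There are $N\asymp\ell^{-n}$ cells, each of measure $\asymp\ell^n$. Write $\alpha\sim\beta$ if $\operatorname{dist}(o_\alpha,o_\beta)\le4\ell$. Let $\mathcal S$ be the space of functions that are constant on cells, with norm

$$\|\psi\|_{\mathcal S}^2=\ell^n\sum_\alpha\psi_\alpha^2+\ell^{n-2}\sum_{\alpha\sim\beta}(\psi_\alpha-\psi_\beta)^2.$$

On $C_\alpha\times C_\beta$ we have $\bar k\le C\ell^{-n}\pi_{\alpha\beta}$, where $\pi_{\alpha\beta}=e^{-c'\operatorname{dist}(o_\alpha,o_\beta)^2/\ell^2}$ and $\sum_\beta\pi_{\alpha\beta}\le C$. Let $\Lambda=1+\max_\alpha\#\{i:x_i\in C_\alpha\}/(d\ell^n)$. Then

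$$\sup_x\frac1d\sum_i\bar k(x,x_i)\le C\Lambda,\qquad\|\Lambda\|_{L^{20\log d}}\le C. \tag{10}$$

The second bound follows from binomial moment bounds and (A3).

By Chernoff's bound, (9) and a union bound, an event $\Omega$ of probability at least $1-Cd^{-10}$ has two properties: every cell contains $\asymp d\ell^n$ points, and $\max_i|D_i-1|\le C(\sigma+\rho\sqrt{\log d})=o(1)$.

### B.1 LEMMAS 5, 6 AND 7

Lemma 5 concerns one graph and does not use the product structure. Measuring the residual in $\|\cdot\|_-$ is the idea of García Trillos et al. (2025), refined by Divol (2026). We include a proof because we need it for the Gaussian kernel.

**Lemma 5.** *Fix modes $g,g'$ and numbers $R,S\in(0,\infty)$. The following hold with high probability.*

*(i) $\|Jg-g\|+|\langle g,g'\rangle-\int gg'|+\|(\mathsf L-\mu_g)Jg\|_-\le C\varepsilon$.*

*(ii) Every $w\in\mathbb R^d$ satisfies $\|w-\sum_{\mu_h<R}\langle w,h\rangle h\|\le C_0R^{-1/2}\|w\|_+$. The sum is over modes $h$, and $C_0$ does not depend on $R$.*

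*(iii) $\|(I-\Pi_S)Jg\|_+\le C\varepsilon$ if $\mu_g<S$, and $\|\Pi_SJg\|_+\le C\varepsilon$ if $\mu_g>S$. If $S$ is not an eigenvalue, $\Pi_SJ$ maps $\mathcal E_{<S}$ bijectively onto the range of $\Pi_S$.*

The next lemma is the main probabilistic step. A direct comparison of $Jg$ with $g$ would put $\varepsilon$ where the lemma has $\sigma\varepsilon$.

**Lemma 6.** *For every filter and every fixed specific mode $g$, with high probability,*

$$\|G^{1/2}Jg\|\le C\big(\sqrt{(m+t)/d}+\sigma\varepsilon\big).$$

**Lemma 7.** *For fixed modes $f,g$,*

$$\langle Jf,Jg\rangle=\int fg+o_P(\varepsilon),\qquad\langle(\mathsf L-\mu_f)Jf,Jg\rangle=\sigma\int g\,\mathcal Rf+o_P(\varepsilon),$$

$$\langle Jf-f,g\rangle=o_P(\varepsilon),\qquad\langle Jf-f,Jg-g\rangle=V\rho^2\int fg+o_P(\varepsilon^2).$$

### B.2 AUXILIARY LEMMAS

**Lemma 8.** *Let $F$ be a bounded function of independent variables, with values in a finite-dimensional Hilbert space. Let $F^{(j)}$ be its value after variable $j$ is resampled, and let $\mathbb E'$ average over the new copy. Suppose that a random variable $W$ satisfies*

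$$\sum_j\mathbb E'\langle z,F-F^{(j)}\rangle^2\le W\|z\|^2\quad\text{for all }z.$$

*Then $\operatorname{Var}\|F\|\le\mathbb EW$. Moreover, for deterministic $0\preceq A\preceq I$ and $t\ge2$,*

$$\big\|\,\|A^{1/2}(F-\mathbb EF)\|\,\big\|_{L^t}\le\big(\sqrt{\operatorname{tr}A}+\sqrt{3t}\big)\|\sqrt W\|_{L^t}.$$

**Lemma 9.** *(i) For $\psi\in\mathcal S$, $\ \ell^{n-2}\sum_{\alpha,\beta}\pi_{\alpha\beta}(\psi_\alpha-\psi_\beta)^2\le C\|\psi\|_{\mathcal S}^2$.*

*(ii) On $\Omega$, let $w\in\mathbb R^d$, $v=D^{-1/2}w$, and let $\bar v\in\mathcal S$ be given by the cell averages of $v$. Then $\|v-\bar v\|\le C\ell\|w\|_+$ and $\|\bar v\|_{\mathcal S}\le C\|w\|_+$.*

### B.3 PROOFS OF AUXILIARY LEMMAS

***Proof of Lemma 8.*** For a real function $X$ of the variables, put $V^+=\sum_j\mathbb E'(X-X^{(j)})_+^2$. The Efron–Stein inequality states that $\operatorname{Var}X\le\mathbb EV^+$. Theorem 2 of Boucheron et al. (2005) gives

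$$\|(X-\mathbb EX)_+\|_{L^t}\le\sqrt{3t}\,\|\sqrt{V^+}\|_{L^t}\qquad(t\ge2).$$

Take $X=\|A^{1/2}(F-\mathbb EF)\|$. This is a maximum of $\langle z,F-\mathbb EF\rangle$ over a fixed subset of the unit ball. At a maximizer $z$ we have $X-X^{(j)}\le\langle z,F-F^{(j)}\rangle$, so $V^+\le W$. The same argument applies to $\|F\|$. Finally, Efron–Stein along each eigenvector of $A$ gives $\mathbb EX^2\le\operatorname{tr}A\cdot\mathbb EW$. ∎

***Proof of Lemma 9.*** (i) Consider two centers at distance in $((j-1)\ell,j\ell]$. Following a minimizing geodesic, join them by a chain of at most $j$ steps between neighboring cells, all within distance $(j+1)\ell$ of both ends. Apply Cauchy–Schwarz along each chain. A given step is used by at most $Cj^{2n}$ such pairs, and $\sum_jj^{2n+2}e^{-c'(j-1)^2}<\infty$.

(ii) The variance of $v$ within a cell is at most the average of $(v_i-v_j)^2$ over pairs in that cell. Likewise, $(\bar v_\alpha-\bar v_\beta)^2$ is at most this average over $C_\alpha\times C_\beta$. For equal or neighboring cells there are $\asymp d^2\ell^{2n}$ pairs, and each has $k_{ij}\ge c\ell^{-n}$. Sum over the cells and use (8). Jensen's inequality bounds the term $\ell^n\sum_\alpha\bar v_\alpha^2$ by $C\|v\|^2$. ∎

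### B.4 PROOF OF LEMMA 5

**(i)** The first two terms are bounded by (9) and Hoeffding's inequality. For the third, put $u=g/\sqrt p$ and

$$r_i=\frac1{d\sigma}\sum_jk_{ij}(u(x_i)-u(x_j))-\frac{d-1}d\mathcal Au(x_i).$$

Then $\mathsf LJg=D^{-1/2}(r+\frac{d-1}d\mathcal Au)$. By (7) and (9), $\|(\mathsf L-\mu_g)Jg-D^{-1/2}r\|\le C\varepsilon$ with high probability. Also $\mathbb E[r_i\mid x_i]=0$, and (9) gives $\ell\|r\|\le C\rho\sqrt t$ with high probability.

View $\psi\mapsto\langle r,\psi\rangle$ as a centered random element of the Hilbert space $\mathcal S$. Symmetrize its double sum as in (8). Replacing $x_j$ by $x_j'$ then changes its value by at most $C(s(x_j)+s(x_j'))/d$, where

$$s(x)=|\psi(x)|+\frac1{d\ell}\sum_i\bar k(x,x_i)|\psi(x)-\psi(x_i)|.$$

For $x\in C_\alpha$, Cauchy–Schwarz and (10) give

$$s(x)^2\le2\psi_\alpha^2+C\Lambda^2\ell^{-2}\sum_\beta\pi_{\alpha\beta}(\psi_\alpha-\psi_\beta)^2.$$

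By Lemma 9(i), $d^{-1}\sum_js(x_j)^2+\int s^2\le C\Lambda^3\|\psi\|_{\mathcal S}^2$. So Lemma 8 applies with $A=I$ and $W=C\Lambda^3/d$. With high probability,

$$|\langle r,\psi\rangle|\le C\sqrt{(N+t)/d}\,\|\psi\|_{\mathcal S}\le C\rho\sqrt t\,\|\psi\|_{\mathcal S}\quad\text{for all }\psi\in\mathcal S.$$

For any $w$, Lemma 9(ii) now gives

$$|\langle D^{-1/2}r,w\rangle|\le|\langle r,\bar v\rangle|+\|r\|\,\|v-\bar v\|\le C\rho\sqrt t\,\|w\|_+.$$

This proves (i) by duality.

**(ii)** We interpolate, in the spirit of Burago et al. (2014). Take a partition of unity $\{\phi_\alpha\}$ subordinate to the balls $B(o_\alpha,2\ell)$, with Lipschitz constants at most $C/\ell$. By Lemma 9(ii), the function $\tilde v=\sum_\alpha\bar v_\alpha\phi_\alpha$ satisfies

$$\|\tilde v\|_{H^1}+\ell^{-1}\|\tilde v-\bar v\|_{L^2}\le C\|\bar v\|_{\mathcal S}\le C\|w\|_+.$$

Let $\psi$ be the $L^2$ projection of $\tilde v$ onto $\mathcal E_{<R}$. Then $\|\bar v-\psi\|_{L^2}\le C(R^{-1/2}+\ell)\|w\|_+$. On each cell, $\bar v-\psi$ oscillates by at most $C_R\ell\|w\|_+$. On $\Omega$, the empirical and true masses of each cell are comparable, and $\|w-\bar v\|=o(1)\|w\|_+$. Therefore

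$$\|w-\psi\|\le(CR^{-1/2}+o(1))\|w\|_+,$$

with $C$ independent of $R$. By (i), the sum in (ii) differs by $o(1)\|w\|$ from the best approximation of $w$ by sampled elements of $\mathcal E_{<R}$. This proves (ii).

**(iii)** For $\lambda\ge0$ on the opposite side of $S$ from $\mu_g$, we have $1+\lambda\le C|\lambda-\mu_g|$. Both bounds therefore follow from (i) and the spectral theorem. In particular, the vectors $\Pi_SJg$ with $\mu_g<S$ have Gram matrix $I+O(\varepsilon)$.

Suppose a unit vector $w$ in the range of $\Pi_S$ were orthogonal to all of them. Fix $R>4C_0^2(1+S)$. The two bounds and (i) give $|\langle w,h\rangle|\le C\varepsilon$ for every mode with $\mu_h<R$. Since $\|w\|_+^2\le1+S$, this contradicts (ii). ∎

### B.5 PROOF OF LEMMA 6

Let $\chi(z)=\sqrt{\min(2,\max(z,1/2))}$, which is bounded and Lipschitz. Put $F_i=\chi(Z_i)g(x_i)$, so that $F=Jg$ on $\Omega$. Conditionally on $\mathcal F$, the matrix $G$ is fixed and the $b_j$ are independent and uniform. We bound the conditional fluctuation and the conditional mean of $F$ separately.

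**Fluctuation.** Replace $x_j$ by $x_j'=(b_j',\theta_j)$. Entry $j$ of $F$ changes by at most $C$. Entry $i\ne j$ changes by at most $(\bar k(x_i,x_j)+\bar k(x_i,x_j'))/d$. Hence

$$|\langle z,F-F^{(j)}\rangle|\le\frac Cd\big(|z_j|+s(x_j)+s(x_j')\big),\qquad s(x)=\frac1d\sum_i\bar k(x,x_i)|z_i|.$$

By Cauchy–Schwarz and (10), $s(x)^2\le C\Lambda d^{-1}\sum_i\bar k(x,x_i)z_i^2$. Summing over $j$ shows that Lemma 8 applies with

$$W=C\Lambda(\Lambda+\mathbb E'\Lambda')/d, \tag{11}$$

where $\Lambda'$ is computed from $(x_j')_{j\le d}$. Here $\mathbb E'\Lambda'=\mathbb E[\Lambda\mid\mathcal F]$. By (10) and Markov's inequality, $\mathbb E[\Lambda^t\mid\mathcal F]^{1/t}\le C$ with high probability. Applying Lemma 8 conditionally, with $A=G$, gives with high probability

$$\|G^{1/2}(F-\mathbb E[F\mid\mathcal F])\|\le C\sqrt{(m+t)/d}. \tag{12}$$

**Mean.** Let $\Phi_i(b)$ be the conditional expectation of $\chi(Z_i)$ given $\mathcal F$, with $b_i$ set to $b$. Since $g$ is specific, for any fixed $b'$,

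$$\mathbb E[F_i\mid\mathcal F]=\int g(b,\theta_i)\big(\Phi_i(b)-\Phi_i(b')\big)\,db. \tag{13}$$

We compare the two values of $\Phi_i$ by a coupling. A ball of small radius $s$ in $\mathcal M_b$ has volume $c_bs^{\dim\mathcal M_b}(1+O(s^2))$, uniformly in its center. Couple uniform points $Y,Y'\in\mathcal M_b$ so that $R=\operatorname{dist}(b,Y)$ and $R'=\operatorname{dist}(b',Y')$ have the same quantile. Then

$$R'\asymp R,\qquad|R^2-R'^2|\le CR^4.$$

For small $R$ this follows from the volume formula. Otherwise both radii are bounded above and below.

Take independent copies $(Y_j,Y_j')$ for $j\ne i$, independent of $\mathcal F$. Put

$$x=(b,\theta_i),\qquad x'=(b',\theta_i),\qquad y_j=(Y_j,\theta_j),\qquad y_j'=(Y_j',\theta_j).$$

Squared distances add in a Riemannian product, and $|x-y|^2=\operatorname{dist}(x,y)^2+O(\operatorname{dist}(x,y)^4)$. So $|x-y_j|^2$ and $|x'-y_j'|^2$ differ by at most $C\operatorname{dist}(x,y_j)^4$, and both are at least $c\operatorname{dist}(x,y_j)^2$. By the mean value theorem,

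$$\zeta_j=\frac{k(x,y_j)}{p(x)}-\frac{k(x',y_j')}{p(x')}\qquad\text{satisfies}\qquad|\zeta_j|\le\sigma\bar k(x,y_j).$$

Given $\theta_i$, the $\zeta_j$ are i.i.d. Their mean is $O(\sigma^2)$ by (7), because $y_j$ and $y_j'$ are both uniform on $\mathcal M_2$.

The two coupled versions of $Z_i$ differ by $d^{-1}\sum_{j\ne i}\zeta_j+O(\sigma\rho^2)$, where the last term comes from the self-loop. By (9) and conditional Jensen,

$$\|\Phi_i(b)-\Phi_i(b')\|_{L^t}\le C(\sigma^2+\sigma\rho\sqrt t)=C\sigma\varepsilon,$$

uniformly in $b$. By (13) and Minkowski's inequality, $\|\mathbb E[F\mid\mathcal F]\|\le C\sigma\varepsilon$ with high probability. Combine this with (12) and $G\preceq I$. ∎

### B.6 PROOF OF LEMMA 7

By the definition of $J$ and by (8), both $\langle Jf,Jg\rangle$ and $\langle\mathsf LJf,Jg\rangle$ have the form $d^{-2}\sum_{i,j}\phi(x_i,x_j)$ with $|\phi|\le\bar k$. The diagonal contributes $O(\rho^2)$. The rest has variance $O(d^{-1}+d^{-2}\ell^{-n})=O(1/d)$. By (7), the two means are

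$$\int fg\qquad\text{and}\qquad\mu_f\int fg+\sigma\int g\,\mathcal Rf,$$

up to $O(\sigma^2+\rho^2)$. Since $d^{-1/2}=o(\rho)$, the first two claims follow.

The inequality $|\sqrt z-1-(z-1)/2|\le(z-1)^2$ gives the third:

$$\langle Jf-f,g\rangle=\tfrac12\big(\langle Jf,Jg\rangle-\langle f,g\rangle\big)+O_P(\varepsilon^2)=o_P(\varepsilon).$$

For the last claim, let $f$ be a fixed finite combination of modes and put $X=\|(\chi(Z)-1)f\|$. On $\Omega$, this equals $\|Jf-f\|$. Gaussian integration in normal coordinates gives $d^{-1}\int k(x,y)^2dy=4V\rho^2(1+o(1))$, uniformly in $x$. Also $\mathbb E|Z_1-1|^3=O(\varepsilon^3)$ by (9). Hence

$$\mathbb EX^2=\tfrac14\mathbb E\big[(Z_1-1)^2f(x_1)^2\big]+O(\varepsilon^3)=V\rho^2\int f^2+o(\varepsilon^2).$$

The computation leading to (11) also applies to $(\chi(Z)-1)f$ when the whole point $x_j$ is resampled. Lemma 8 then gives $\operatorname{Var}X\le C/d=o(\varepsilon^2)$. Thus $X^2=V\rho^2\int f^2+o_P(\varepsilon^2)$, and polarization finishes the proof. ∎

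### B.7 PROOF OF THEOREM 1

We work on the events of Lemmas 5 and 6 for the finitely many modes used below, and assume $\eta\le\eta_0$. Put

$$\Pi=\Pi_T,\qquad U=\Pi J,\qquad\Gamma=\sigma^{-1/2}G^{1/2}Q^{1/2},\qquad\gamma=\varepsilon+\max_{\text{modes }f\in\mathcal E_*}\|\Gamma Uf\|.$$

For modes with $\mu_g<T$, Lemma 5 gives $\|Ug-g\|+\|(\mathsf L-\mu_g)Ug\|_-\le C\varepsilon$, and hence $\|Ug\|_+\le C$. Since $0\preceq\mathsf L\preceq\sigma^{-1}I$, for each fixed $\mu$ and all $z$,

$$\|(Q^{1/2}-\sqrt{1-\sigma\mu})z\|\le C\sigma\|(\mathsf L-\mu)z\|\le C\sqrt\sigma\,\|(\mathsf L-\mu)z\|_-. \tag{14}$$

For a specific mode with $\mu_g<T$, it follows that

$$\sqrt\sigma\,\|\Gamma Ug\|\le\|G^{1/2}Jg\|+\|G^{1/2}(I-\Pi)Jg\|+C\sqrt\sigma\,\varepsilon. \tag{15}$$

Because $n\ge2$, we have $t/(d\sigma)\le\varepsilon^2$. Lemmas 5(iii) and 6 therefore give

$$\gamma^2+\|\Gamma Ug\|^2\le C\xi,\qquad\xi=\begin{cases}\varepsilon^2+m/(d\sigma),&T=\infty,\\ \varepsilon^2/\sigma+m/(d\sigma),&T<\infty.\end{cases} \tag{16}$$

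As $\operatorname{err}(\delta)\le1$, we may assume that $\xi$ is small. Steps 1–3 need only the weaker condition that $\sigma\gamma^2$ is small.

**Step 1: the filter as a potential.** Let $B=HQ^{1/2}\Pi$. Then

$$BB^\top=\tilde Q,\qquad B^\top B=\Pi\big(I-\sigma(\mathsf L+\Gamma^\top\Gamma)\big)\Pi.$$

Apply the min–max principle to the $r_*$-dimensional space $U\mathcal E_*$. The $r_*$ smallest eigenvalues of $\mathsf L+\Gamma^\top\Gamma$, compressed to the range of $\Pi$, are at most $\mu_*+C(\varepsilon+\gamma^2)$. This is less than $1/\sigma$.

The matrices $BB^\top$ and $B^\top B$ have the same positive eigenvalues. So $\delta=HQ^{1/2}w/\|HQ^{1/2}w\|$, where $w$ is a unit vector in the range of $\Pi$ that satisfies

$$\langle(\mathsf L-\lambda)w,z\rangle+\langle\Gamma w,\Gamma\Pi z\rangle=0\quad\text{for all }z\in\mathbb R^d, \tag{17}$$

for some $\lambda\le\mu_*+C(\varepsilon+\gamma^2)$. Decompose orthogonally

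$$w=Uf+v,\qquad f\in\mathcal E_*,\qquad v\perp U\mathcal E_*.$$

Then $\int f^2\le2$ and $\|v\|\le1$.

**Step 2: coercivity.** Write $v=(I-Q^{1/2})v+H^2Q^{1/2}v+GQ^{1/2}v$. Since $(I-Q^{1/2})^2\preceq L$, each fixed shared mode satisfies

$$|\langle v,g\rangle|\le\|Hg\|\,\|v\|+C\sqrt\sigma\,(\|v\|_++\|\Gamma v\|). \tag{18}$$

For modes $g\in\mathcal E_*$ we have $|\langle v,g\rangle|=|\langle v,g-Ug\rangle|\le C\varepsilon\|v\|$.

Choose $S$ strictly between $\mu_*$ and the next eigenvalue of $-\Delta$. Every mode below $S$ is shared or belongs to $\mathcal E_*$. By Lemma 5(iii),

$$\|\Pi_Sv\|\le C(\eta+\varepsilon+\sqrt\sigma)(\|v\|_++\|\Gamma v\|).$$

The spectral theorem gives $\langle(\mathsf L-\mu_*)v,v\rangle\ge c\|v\|_+^2-C\|\Pi_Sv\|^2$. For small $\eta_0$ and large $d$, we conclude that

$$\langle(\mathsf L-\mu_*)v,v\rangle+\|\Gamma v\|^2\ge c(\|v\|_+^2+\|\Gamma v\|^2). \tag{19}$$

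**Step 3: the energy estimate.** By (17) with $z=v$, the left side of (19) equals

$$(\lambda-\mu_*)\|v\|^2-\langle(\mathsf L-\mu_*)Uf,v\rangle-\langle\Gamma Uf,\Gamma v\rangle.$$

This is at most $C\gamma^2+C\gamma(\|v\|_++\|\Gamma v\|)$. Using also (17) with $z=w$, we obtain

$$\|v\|_++\|\Gamma v\|+\|\Gamma w\|\le C\gamma,\qquad|\lambda-\mu_*|\le C(\varepsilon+\gamma^2). \tag{20}$$

Since $(I-H)^2\preceq G$, we have $\|(I-H)Q^{1/2}w\|\le\sqrt\sigma\|\Gamma w\|$. Also $\|(\mathsf L-\mu_*)w\|_-\le C\gamma$. By (14), $HQ^{1/2}w$ is therefore within $C\sqrt\sigma\gamma$ of $\sqrt{1-\sigma\mu_*}\,w$. Normalizing gives

$$\|\delta-w\|\le C\sqrt\sigma\,\gamma. \tag{21}$$

Hence $\|\delta-f\|\le C\gamma$, and (16) proves (4).

**Step 4: finite $T$.** In this case $\xi\ge\varepsilon\ge\sigma$, so $\sqrt\sigma\gamma\le C\xi$. We bound $\langle v,Ug\rangle$ for each mode with $\mu_g<T$.

- If $g\in\mathcal E_*$, it is zero.
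- If $g$ is shared, (18) and (20) bound its absolute value by $\eta\|v\|+C\xi$.
- If $g$ is specific and outside $\mathcal E_*$, then $|\mu_g-\lambda|\ge c$. Taking $z=Ug$ in (17) gives
$$c|\langle w,Ug\rangle|\le C\varepsilon\|w\|_++\|\Gamma w\|\,\|\Gamma Ug\|\le C\xi.$$
Since $|\langle Uf,Ug\rangle|\le C\varepsilon$, we get $|\langle v,Ug\rangle|\le C\xi$.

By Lemma 5(iii), these vectors $Ug$ form an almost orthonormal basis of the range of $\Pi$. Thus $\|v\|\le C\eta\|v\|+C\xi$. For small $\eta_0$,

$$\|v\|_+\le\sqrt{1+T}\,\|v\|\le C\xi. \tag{22}$$

Together with (21), this gives $\|\delta-f\|\le C\xi$, which proves (5). ∎

### B.8 PROOF OF THEOREM 2

We keep the notation of B.7. Matching gives $\eta\to0$ in probability. Lemma 5(ii), with $d\to\infty$ and then $R\to\infty$, has the following consequence.

**(K)** Let $\|u\|_+=O_P(\varepsilon)$, and let $A$ be a random linear map with operator norm $O_P(1)$. Suppose that each mode $g$ satisfies $\langle u,g\rangle=o_P(\varepsilon)$ or $\|Ag\|=o_P(1)$. Then $\|Au\|=o_P(\varepsilon)$.

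Taking $A=\varepsilon^{-1}\langle Jh-h,\cdot\rangle$ and using Lemma 7 gives, for each mode $h$,

$$\langle Jh-h,u\rangle=o_P(\varepsilon^2)\quad\text{whenever }\|u\|_+=O_P(\varepsilon). \tag{23}$$

**The filter term is negligible.** If $T=\infty$, then (16) gives $\gamma+\|\Gamma Ug\|=O_P(\varepsilon)$ for every specific mode $g$.

Now let $T<\infty$. For a mode $h\in\mathcal E_{<T}$, put $u_h=(I-\Pi)Jh$. By Lemma 5,

$$\|u_h\|_+=O_P(\varepsilon),\qquad\langle u_h,g\rangle=\langle u_h,g-Ug\rangle=O_P(\varepsilon^2)\quad\text{if }\mu_g<T. \tag{24}$$

If $\mu_g>T$, then $\|G^{1/2}g\|=o_P(1)$. This follows from matching when $g$ is shared, and from Lemma 6 when $g$ is specific. By (K), $\|G^{1/2}u_h\|=o_P(\varepsilon)$. Then (15), Lemma 6 and $m=o_P(d\varepsilon^2)$ give $\sqrt\sigma\gamma=o_P(\varepsilon)$. Moreover, $\sqrt\sigma\|\Gamma Ug\|=O_P(\varepsilon)$ for every $g\in\mathcal G_T$, by (16) if $\mu_g<T$ and by Lemma 5(iii) otherwise.

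In both cases Steps 1–3 apply, and $\|\delta-w\|\le C\sqrt\sigma\gamma=o_P(\varepsilon)$.

**Part (a).** Here either $T=\infty$ or $\varepsilon\asymp\sigma$. The preceding bounds and (20) give

$$\lambda-\mu_*=O_P(\varepsilon),\qquad\langle\Gamma w,\Gamma Ug\rangle=o_P(\varepsilon)\quad\text{for }g\in\mathcal G_T.$$

Put $v'=w-Jf=v-u_f$, where $u_f=0$ if $T=\infty$. By (20), (22) and (24), $\|v\|_++\|v'\|_+=O_P(\varepsilon)$. In particular, $\int f^2\to1$ in probability.

For modes $g\notin\mathcal G_T$, Step 2 and (24) give $\langle v',g\rangle=o_P(\varepsilon)$. For $g\in\mathcal G_T$, take $z=Jg$ in (17) and use Lemmas 5 and 7:

$$\begin{aligned}o_P(\varepsilon)&=\langle(\mathsf L-\lambda)Jf,Jg\rangle+\langle v',(\mathsf L-\mu_g)Jg\rangle+(\mu_g-\lambda)\langle v',Jg\rangle\\&=\sigma\int g\,\mathcal Rf+(\mu_g-\mu_*)\langle v',g\rangle+o_P(\varepsilon).\end{aligned}$$

So $\langle v',g\rangle=\sigma\int g\,\mathcal Bf+o_P(\varepsilon)$ for every mode. Lemma 5(ii), with $R\to\infty$ after $d\to\infty$, yields

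$$\|v'\|^2=\sigma^2\int(\mathcal Bf)^2+o_P(\varepsilon^2).$$

Finally, $\delta-f=(Jf-f)+v'+o_P(\varepsilon)$. The two vectors on the right have inner product $o_P(\varepsilon^2)$ by (23), and each has inner product $o_P(\varepsilon)$ with every mode in $\mathcal E_*$. Therefore

$$\operatorname{err}(\delta)^2=\|Jf-f\|^2+\|v'\|^2+o_P(\varepsilon^2).$$

Lemma 7 gives (6) after $f$ is normalized.

**Part (b).** Only finite $T$ remains. By Lemma 5(iii), $w=Uh$ for a random $h\in\mathcal E_{<T}$ with $\int h^2\to1$. Thus

$$\delta=h+(Jh-h)-u_h+o_P(\varepsilon).$$

By Lemma 7 and (24), both $Jh-h$ and $u_h$ have inner product $o_P(\varepsilon)$ with each mode in $\mathcal E_{<T}$. By (23), the squared distance from $\delta$ to the sampled space $\mathcal E_{<T}$ is

$$\|Jh-h\|^2+\|u_h\|^2+o_P(\varepsilon^2)\ge V\rho^2-o_P(\varepsilon^2).$$

Since $\mathcal E_*\subset\mathcal E_{<T}$, this proves (b).

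**The rate.** Every subsequence has a further subsequence on which $\rho/\sigma$ is bounded or tends to infinity. Apply (a) and the injectivity of $\mathcal B$ in the first case, and (b) in the second. With probability tending to one, $\operatorname{err}(\delta)^2\ge c(\sigma^2+\rho^2)\ge c'd^{-4/(n+4)}$. ∎

### B.9 PROOF OF THEOREM 3

We delete a sparse set of coordinates in one region of $\mathcal M_s$. These act as a potential, much as small Dirichlet holes do in Rauch & Taylor (1975).

Let $\psi=f_1^{(s)}$ and $\kappa=M/(d\sigma)$, so that $\sigma=o(\kappa)$. Let $G_1$ be the coordinate projection onto $\{i\le M:\psi(\theta_i)>0\}$. Let $G_0$ project onto the span of the vectors $(I-G_1)g$, where $g$ runs over the shared modes in the definition of $\eta$.

Then $H=I-G_0-G_1$ is an $\mathcal F$-measurable projection with $\eta=0$. Since $M\to\infty$ and $\mathbb P(\psi(\theta_1)>0)<1$, we have $m\le M$ with probability tending to one. Put $\Gamma_j=\sigma^{-1/2}G_jQ^{1/2}$, so that $\Gamma^\top\Gamma=\Gamma_0^\top\Gamma_0+\Gamma_1^\top\Gamma_1$.

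Apply B.7 with $t=10\log d$. Then $\varepsilon\le C\sigma$ and $\gamma^2\le C\kappa$. By (20) and (21),

$$\|v\|_++\|\Gamma w\|+\Big|\int f^2-1\Big|\le C\sqrt\kappa,\qquad\|\delta-w\|=o(\kappa).$$

The function $g=f\psi$ is a combination of specific modes with eigenvalue $\mu_g=\mu_*+\mu_1^{(s)}<T$. Bound (16) for the filter $I-G_0$, which has bounded effective rank, gives $\|\Gamma_0Ug\|\le C\sqrt\sigma$. Hence $\langle\Gamma_0w,\Gamma_0Ug\rangle=o(\kappa)$.

Since $M\ell^n\ge\log d$ for large $d$, with probability tending to one each cell contains at most $CM\ell^n$ of the first $M$ points. The row sums of $G_1QG_1$ are then at most $CM/d$, so $\|\Gamma_1\|_{\rm op}^2\le C\kappa$. By (14) and Lemma 5,

$$\Gamma_1Ug=\sigma^{-1/2}G_1g+O(\sqrt\sigma),\qquad\Gamma_1w=\sigma^{-1/2}G_1f+O(\sqrt\sigma+\kappa).$$

Both main terms have norm $O(\sqrt\kappa)$. The law of large numbers, applied uniformly over bounded subsets of $\mathcal E_*$, gives

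$$\begin{aligned}\langle\Gamma w,\Gamma Ug\rangle&=\frac1{d\sigma}\sum_{i\le M}f(b_i)^2\psi_+(\theta_i)+O(\kappa^{3/2})+o(\kappa)\\&=\kappa\int\psi_++O(\kappa^{3/2})+o_P(\kappa).\end{aligned}$$

For small $\kappa_0$, this is at least $c\kappa$ with probability tending to one. By (17) with $z=Ug$,

$$|\mu_g-\lambda|\,|\langle w,Ug\rangle|\ge c\kappa-C\varepsilon.$$

Since $\lambda$ is bounded, $|\langle\delta,g\rangle|\ge c'\kappa$. On the other hand, $|\langle f',g\rangle|\le C\varepsilon=o(\kappa)$ for all $f'\in\mathcal E_*$ with $\|f'\|\le1$. Taking $f'$ to be the minimizer in $\operatorname{err}(\delta)$ gives $\operatorname{err}(\delta)\ge c''\kappa$. ∎

### B.10 PROOF OF PROPOSITION 4

Apply Lemma 5 on $\mathcal M_1$ with $t=10\log d$, and write $\Pi_S^{(1)}=\mathbf 1\{L^{(1)}\le S\sigma_1\}$. A shared mode $g$ is also a mode of $\mathcal M_1$, with the same eigenvalue and the same sample vector. Hence $\|(I-\Pi_S^{(1)})g\|=o(1)$ if $\mu_g<S$, and $\|\Pi_S^{(1)}g\|=o(1)$ if $\mu_g>S$.

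(a) Taking $S=T$ gives matching and the leakage bound. The rank is bounded by Lemma 5(iii), applied at any fixed $S>T$ that is not an eigenvalue of $\mathcal M_1$.

(b) For any fixed $S>\mu_g$ and large $d$, both filters satisfy

$$\|Hg\|\le S\sigma_1\|g\|+\|(I-\Pi_S^{(1)})g\|=o(1).$$

Both also satisfy $G\preceq C(I-L^{(1)})$. On the event $\Omega$ for $\mathcal M_1$, each diagonal entry of $I-L^{(1)}$ is at most $C/(d\sigma_1^{n'/2})$. Taking traces gives $m\le C\sigma_1^{-n'/2}$. ∎
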